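# Round-Optimal Network Flow Optimization Below the $\sqrt n$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order methods for network flow optimization compute each direction by solving a linear system in a weighted Laplacian of the network. With messages of logarithmic size, such systems take about $\sqrt n+D$ rounds on a network with $n$ nodes and diameter $D$, and this is optimal for arbitrary weights. Under the standard curvature assumption on the costs, however, all weights lie within a factor $K$ of each other. In this paper, we show that the round complexity on networks with $m$ edges is then, up to logarithmic factors,
$$D+\min\big\{n^{1/2},\ (nD\sqrt K)^{1/3},\ (mD^2K)^{1/4}\big\}.$$
For bounded $K$, the same expression is the complexity of the entire nonlinear flow problem. At polylogarithmic diameter it equals $n^{1/3}$, and $n^{1/4}$ on sparse networks. The upper bound is attained by a solver built from truncated Green's functions, whose level sets we show to be either shallow or large. The lower bound holds at constant accuracy, even when the network and the costs are known to every node.

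## I. INTRODUCTION

Minimum cost flow problems with separable convex costs can be solved over a network by dual gradient descent, which needs only exchanges between neighbors but converges slowly. Distributed Newton methods [1], [2] were introduced to improve on it. Since the dual Hessian is a weighted Laplacian of the network, their cost is governed by the communication needed to solve a Laplacian system.

Tutunov, Bou Ammar and Jadbabaie [3] obtained Newton directions of arbitrary accuracy by distributing the inverse chain of Peng and Spielman [4]. Their running time grows with the condition number of the Laplacian, and that of the later solver in [5] grows with the hitting time. Forster et al. [6] removed these dependencies with a solver taking $n^{o(1)}(\sqrt n+D)$ rounds, and proved a lower bound of $\tilde\Omega(\sqrt n+D)$. Anagnostides et al. [7] refined both bounds for known topologies, replacing $\sqrt n+D$ by the shortcut quality of the network. That quantity can be $\tilde\Omega(\sqrt n)$ even on sparse networks of logarithmic diameter.

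These lower bounds, however, encode a subgraph connectivity problem in edge weights of polynomial range. In the setting of [1]–[3], the curvature of every cost lies between constants $\gamma$ and $\Gamma$. Up to scale, the Hessian is then within a factor $K=\Gamma/\gamma$ of the Laplacian of the communication graph itself, and the lower bounds do not apply. To our knowledge, no bound below $\sqrt n$ was available for general networks of small diameter, even with all weights equal.

In this paper we determine the complexity of this problem. Define
$$Q(K)=D+Q_0(K),\qquad Q_0(K)=\min\big\{n^{1/2},\ (nD\sqrt K)^{1/3},\ (mD^2K)^{1/4}\big\}.\tag{1}$$
We prove that a Newton direction can be computed to high accuracy in $\tilde O(Q(K))$ rounds, and that $\tilde\Omega(Q(K))$ rounds are necessary for every $n\le m$, every $K$ and every $D\ge16\log_2 n$. For bounded $K$, network flow optimization therefore has round complexity
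$$\tilde\Theta\Big(D+\min\big\{(nD)^{1/3},\,(mD^2)^{1/4}\big\}\Big).$$
This improves on $\sqrt n+D$ by a polynomial factor whenever $D\le n^{1/2-\Omega(1)}$. The same bound holds for electrical flows in unweighted networks.

The improvement comes from an electrical fact. In a network of small diameter, current can leak from a long region all along its length. A region that carries a potential far from its source must therefore be thick, and only a few such regions fit in the network. We build a preconditioner whose communication takes place in regions of exactly this kind. Short regions communicate internally, and the few long ones share a global tree.

Several ingredients are borrowed. The split between local and global communication is that of Kutten and Peleg [10]. The preconditioner has the additive multilevel form of [11], and building multiscale bases from the operator itself recalls diffusion wavelets [12]. We also use a chain of diagonal shifts as in [13], heavy-tailed scalings as in precision sampling [14], and the Count-Min sketch [15]. The lower bound thickens the networks of [8], [9] and uses their moving cut argument.

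Section II fixes the model and notation, and Section III states the flow problem. Section IV develops the solver, which Section V applies to network optimization. Section VI proves the lower bound, and Section VII concludes. All lemmas are proved in the Appendix.

## II. BACKGROUND

### A. Communication Model

The network $\mathcal G$ is a simple connected graph with $n$ nodes, $m$ edges and hop diameter $D$. We use the CONGEST model [16]. In each synchronous round, a node may send $O(\log n)$ bits to each neighbor. Local computation is free, and each node initially knows only its own data and that of its edges.

We use the following standard primitives [16]. In $O(D)$ rounds the nodes can build a global breadth-first tree, label themselves $1,\dots,n$, and learn $n$, $m$ and a 2-approximation of $D$. If nodes hold values tagged by $k$ distinct keys in total, then pipelining on this tree delivers the sum for every key to all nodes in $O(D+k)$ steps. Each step carries one key and one value per edge.

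### B. SDDM Linear Systems

We consider systems $Mx=b$ with
$$M=L+S,$$
where $L$ is the Laplacian of $\mathcal G$ with weights $w_e\in[1,K]$, and $S$ is diagonal with entries $S_u\ge0$. If $S\neq 0$, then $M$ is a positive definite symmetric diagonally dominant M-matrix (SDDM). If $S=0$, we require $b\perp\mathbf 1$. We write $\|x\|_M^2=x^{\mathsf T}Mx$ and use $\preceq$ for the Loewner order. Scalar functions and products of vectors act entrywise, and $e_a$ is the unit vector at node $a$.

**Definition 1.** A vector $\tilde x$ is an *$\epsilon$-approximate solution* if $\|\tilde x-M^\dagger b\|_M\le\epsilon\|M^\dagger b\|_M$.

Throughout, $N$ is a power of two that exceeds $n$, $K$, $1/\epsilon$ and a large absolute constant. We choose it so that the nonzero eigenvalues of $M$ lie in $[1/N,N]$ and the input entries are $O(\log N)$-bit fixed-point numbers. The nonzero eigenvalues of $L$ always lie in $[n^{-2},2nK]$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides fixed powers of $\log N$.

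### C. Green's Functions

For a shift $\sigma\in[1/N,N]$, let
$$M_\sigma=M+\sigma I,\qquad \|\cdot\|_\sigma=\|\cdot\|_{M_\sigma},\qquad p_a=\sigma M_\sigma^{-1}e_a .$$
The next lemma collects elementary properties of these objects.

**Lemma 1.**

1. We have $p_a\ge0$, and $\sum_a p_a(u)\le1$ for every node $u$.
2. For $t>0$, each of the sets $\{p_a>t\}$ and $\{p_a\ge t\}$ is either empty, or connected and contains $a$.
3. If $F:[0,\infty)\to[0,c]$ is nondecreasing and 1-Lipschitz with $F(0)=0$, then $\|F(\xi p_a)\|_\sigma^2\le c\,\sigma\xi$ for all $\xi>0$.
4. For all vectors $\zeta$ and $y$,
$$\|\zeta y\|_L^2=\sum_{\text{edges }uv}w_{uv}\,y_uy_v(\zeta_u-\zeta_v)^2+\sum_u\zeta_u^2\,y_u(Ly)_u .$$
5. If $\|v_i\|_\sigma^2\le c$ for all $i$, and each node lies in the supports of at most $k$ of the vectors $v_i$, then $\sum_iv_iv_i^{\mathsf T}\preceq2kc\,M_\sigma^{-1}$.

*Proof.* See Appendix.

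## III. NETWORK FLOW OPTIMIZATION

Orient the edges arbitrarily, let $A$ be the node-edge incidence matrix, and let $b\perp\mathbf 1$ be the vector of external supplies. The problem is
$$\min_x\ f(x)=\sum_e\Phi_e(x_e)\qquad\text{s.t. } Ax=b.\tag{2}$$
The endpoints of $e$ know $\Phi_e$, and the flow on $e$ is to be output by its tail.

**Assumption 1.** Each $\Phi_e$ is twice continuously differentiable with $0<\gamma\le\Phi_e''\le\Gamma$. The nodes know $\gamma$ and $\Gamma$, and we set $K=\Gamma/\gamma$.

We need no bound on the algebraic connectivity and no Lipschitz condition on the Hessian.

For dual variables $\lambda$, let $x_e(\lambda)=(\Phi_e')^{-1}((A^{\mathsf T}\lambda)_e)$. The convex dual objective has gradient and Hessian [2], [3]
$$g(\lambda)=Ax(\lambda)-b,\qquad H(\lambda)=A\,\mathrm{diag}\big(1/\Phi_e''(x_e(\lambda))\big)A^{\mathsf T}.$$
The Newton direction solves $H(\lambda)d=-g(\lambda)$. Since $\Gamma H(\lambda)$ is a Laplacian with weights in $[1,K]$, this is a system of the type in Section II-B.

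## IV. SDDM DISTRIBUTED SOLVERS

Our main result on linear systems is the following.

**Theorem 1.** *There is a randomized distributed algorithm that, with probability at least $1-N^{-4}$, computes an $\epsilon$-approximate solution of $Mx=b$ in $\tilde O(Q(K))$ rounds.*

As in [3], [4], we first construct a "crude" solver and then refine it to an "exact" one. Until the last step of the proof, we assume $S\ne0$. The parameters are
$$h=4\log_2N,\qquad \omega=6h,\qquad \eta=\frac1{100h^2},\qquad R=Ch^7,\qquad \ell=3(h+2)q .$$
Here $C$ is a large absolute constant, and $q$ is an integer with $2Q(K)\le q=O(Q(K))$. The nodes find such a $q$ using the global tree. We let $B$ be the least power of two that is at least $2\omega/\eta$.

### A. "Crude" SDDM Solver

The crude solver approximates $M^{-1}$ by a sum of rank-one terms, each obtained by truncating a randomly scaled Green's function.

Define the truncation $\chi$ by $\chi(0)=0$ and
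$$\chi'(t)=t-1\ \text{ on }[1,2],\qquad \chi'(t)=2-t/2\ \text{ on }[2,4],\qquad \chi'(t)=0\ \text{ elsewhere}.$$
Then $0\le\chi\le3/2$, and both $\chi$ and $\chi'$ are 1-Lipschitz. Since $\chi'(t)+\chi'(2t)=1$ on $[1,2]$, we have $\sum_{k\ge1}\chi'(2^kt)=1$ on $(0,1]$. Integration gives
$$\sum_{k\ge1}2^{-k}\chi(2^kt)=t\qquad(0\le t\le1).\tag{3}$$

In a *sample* at shift $\sigma$, every node $a$ independently draws $\xi_a=2^k$ with probability $2^{-k}$ for $1\le k\le h$, and $\xi_a=1$ with the remaining probability $2^{-h}$. We set
$$\varphi_a=\xi_ap_a,\qquad X=\sum_a\frac{\chi(\varphi_a)\chi(\varphi_a)^{\mathsf T}}{\sigma\xi_a}.$$
The sample is *light* if $\sum_a\min\{\varphi_a(u),1\}\le\omega$ at every node $u$. In a light sample, for $0<t\le1$, each node lies in at most $\omega/t$ of the sets $\{\varphi_a>t\}$.

**Lemma 2.** *A sample is light with probability at least $1-N^{-23}$. Every sample satisfies $X\preceq3nM_\sigma^{-1}$, and a light sample satisfies $X\preceq3\omega M_\sigma^{-1}$. Moreover,*
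$$\sigma M_\sigma^{-2}\preceq(h+1)\big(\mathbb EX+5N^{-4}M_\sigma^{-1}\big).$$

*Proof.* See Appendix.

Computing the $n$ vectors $\varphi_a$ one at a time would be too slow. Algorithm 1 recovers all of them from polylogarithmically many linear systems. Section IV-C explains how these systems are solved.

> **Algorithm 1: Sample($\sigma$)**
> 1. Each node $a$ draws $\xi_a$. The root broadcasts hash functions $\pi_1,\dots,\pi_{2h}:\{1,\dots,n\}\to\{1,\dots,B\}$, drawn independently from a pairwise independent family with $O(\log N)$-bit seeds.
> 2. For all $t\le 2h$ and $i\le B$, solve $M_\sigma f_{t,i}=\sigma\sum_{a:\,\pi_t(a)=i}\xi_ae_a$, obtaining $\tilde f_{t,i}$ with entrywise error at most $\eta N^{-2}$.
> 3. Each node $u$ computes $\tilde\varphi_a(u)=\min_t\tilde f_{t,\pi_t(a)}(u)$ and $\psi_a(u)=\chi(\tilde\varphi_a(u))$ for every label $a$.
> 4. Let $U_a=\{\tilde\varphi_a>2/5\}$. For every $a$ with $a\in U_a$, grow a breadth-first tree $T_a$ from $a$ inside $U_a$, stopping at depth $\ell$.

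Small entrywise errors can have large energy, so the usual guarantee of the sketch is not sufficient. Here, however, the sketching error is a minimum of superharmonic functions, and this controls its energy.

**Lemma 3.** *Given a light sample, with probability at least $1-N^{-6}$ over the hash functions, every $a$ satisfies*
$$\|\tilde\varphi_a-\varphi_a\|_\infty\le2\eta,\qquad\|\psi_a-\chi(\varphi_a)\|_\sigma^2\le20\eta^2\sigma\xi_a ,$$
*for all errors permitted in Step 2.*

*Proof.* See Appendix.

We call a sample *good* if it is light and these two bounds hold. The operator stored by Algorithm 1 is
$$\tilde X=\sum_a\frac{\psi_a\psi_a^{\mathsf T}}{\sigma\xi_a}.$$

We now combine the shifts. Let $J=h/2$, and for $0\le j\le J$ let $\sigma_j=2^{-j}N$ and $M_j=M_{\sigma_j}$. Thus $\sigma_J=1/N$. Let $Y_j$ be the average of $\tilde X$ over $R$ independent samples at shift $\sigma_j$, and put
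$$Z_j=\frac1NI+\sum_{i=1}^jY_i .$$

**Lemma 4.** *There is an event of probability at least $1-N^{-4}$, depending only on the scalings and hash functions, on which the following holds for every $j\le J$. If Step 2 of Algorithm 1 meets its tolerance at levels $1,\dots,j$, then all samples at these levels are good, and*
$$\frac1{5h}M_j^{-1}\preceq Z_j\preceq22h^2M_j^{-1}.$$

*Proof.* See Appendix.

### B. Communication Cost of the "Crude" Solver

Multiplying a vector by $\tilde X$ requires one sum and one broadcast over the support of each $\psi_a$. We call $a$ *deep* if this support is not contained in $T_a$. Only deep labels use the global tree.

> **Algorithm 2: Apply($\tilde X,v$)**
> 1. For every $a$, sum $\psi_a(u)v_u$ over $u\in T_a$ along $T_a$.
> 2. Each node $u\notin T_a$ with $\psi_a(u)\neq0$ submits $\psi_a(u)v_u$ to the global tree under key $a$. The sum for each key is delivered to all nodes.
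> 3. Node $a$ forms $c_a=\psi_a^{\mathsf T}v/(\sigma\xi_a)$ and sends it down $T_a$. If $a$ is deep, it also sends $c_a$ through the global tree.
> 4. Node $u$ outputs $\sum_ac_a\psi_a(u)$.

The following lemma limits the number of deep labels. It is the source of the exponents in (1).

**Lemma 5 (Long level sets are large).** *Let $\varphi=\xi p_a$ with $0<\xi\le2^h$, and let $\Omega$ be the subgraph induced by $\{\varphi>1/2\}$, with $n_\Omega$ nodes and $m_\Omega$ edges. Let $q\ge2D$ be an integer. If some node with $\varphi\ge3/4$ is at distance more than $3(h+2)q$ from $a$ within $\Omega$, then*
$$n_\Omega\ge q,\qquad n_\Omega\ge\frac{q^2}{16D\sqrt K},\qquad m_\Omega\ge\frac{q^3}{128D^2K}.$$

*Proof.* See Appendix.

The first bound holds for any connected subgraph of this radius, and by itself it leads to $\sqrt n$ rounds. The other two depend on $\varphi$ being a potential.

**Lemma 6.** *A good sample has at most $256\,\omega q$ deep labels. For such a sample, Step 4 of Algorithm 1 and each run of Algorithm 2 with $O(\log N)$-bit values take $\tilde O(Q(K))$ rounds.*

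*Proof.* See Appendix.

### C. "Exact" SDDM Solver

The operator $Z_{j-1}$ is a good enough preconditioner to construct $Z_j$. For a system $Px=v$ and a preconditioner $Z$, we use the Richardson iteration
$$x\leftarrow x+\frac1{22h^2}Z(v-Px),\qquad\text{starting from }x=0.\tag{4}$$

> **Algorithm 3: Solve($M,b,\epsilon$)**
> 1. Set $Z_0=I/N$.
> 2. For $j=1,\dots,J$, run Sample($\sigma_j$) $R$ times to obtain $Z_j$. Solve the systems in each sample by (4) with $P=M_j$ and $Z=Z_{j-1}$.
> 3. Solve $Mx=b$ by (4) with $P=M$ and $Z=Z_J$.

*Proof of Theorem 1.* We work on the event of Lemma 4 and proceed by induction on $j$. Observe that
$$M_j\preceq M_{j-1}\preceq2M_j,\qquad M\preceq M_J\preceq2M.$$
Once the earlier levels have met their tolerances, Lemma 4 shows that the current pair $(P,Z)$ satisfies
$$\frac1{10h}P^{-1}\preceq Z\preceq22h^2P^{-1}.$$
Each step of (4) therefore contracts the error in the $P$-norm by a factor $1-1/(220h^3)$. After $O(h^4)$ steps, the relative error is below any prescribed fixed power of $1/N$. The eigenvalues of $P$ lie in $[1/N,2N]$, and the vectors $f_{t,i}$ have entries at most $2^h=N^4$. So the tolerance of Algorithm 1 is met at level $j$, which completes the induction. In the same way, Step 3 attains accuracy $\epsilon$.

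We next account for finite messages. Scale each nonzero right-hand side by a power of two so that $\|v\|_\infty\in[1/2,1]$. All quantities in (4) and in Algorithm 2 are then bounded by $N^{O(1)}$. Rounding messages to multiples of $N^{-c}$ perturbs one step by at most $N^{O(1)-c}$ in the $P$-norm. By contraction, the accumulated perturbation is at most $220h^3$ times as large. A sufficiently large constant $c$ thus preserves all the accuracies above, using $O(\log N)$ bits per value.

The algorithm solves $2hBRJ+1$ systems with $O(h^4)$ steps each. A step consists of one exchange between neighbors and at most $JR$ runs of Algorithm 2. All these counts are polynomial in $\log N$, so Lemma 6 gives $\tilde O(Q(K))$ rounds in total.

Finally, suppose $S=0$. We apply the above to $M'=L+I/(2N^2)$, with accuracy $\epsilon/2$ and with $2N^2$ in place of $N$. Expanding $b\perp\mathbf 1$ in eigenvectors of $L$ gives
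$$\|M'^{-1}b-L^\dagger b\|_L\le\tfrac1{2N}\|L^\dagger b\|_L,\qquad\|M'^{-1}b\|_{M'}\le\|L^\dagger b\|_L .$$
Since $\|\cdot\|_L\le\|\cdot\|_{M'}$ and $1/N\le\epsilon$, the output is an $\epsilon$-approximate solution of $Lx=b$. ∎

## V. FAST & ACCURATE DISTRIBUTED NETWORK OPTIMIZATION

We return to problem (2). We take $N$ to also exceed $\|b\|_\infty$ and every $|\Phi_e'(0)|/\gamma$, and write $x^\star$ for the optimal flow.

**Theorem 2.** *Under Assumption 1, each of the following can be computed with probability at least $1-N^{-4}$.*

1. *An $\epsilon$-approximate Newton direction, in $\tilde O(Q(K))$ rounds, at any dual point whose gradient and Hessian are given to $O(\log N)$ bits.*
2. *A flow $\tilde x$ with $A\tilde x=b$ and $\|\tilde x-x^\star\|_2\le\epsilon$, in $\tilde O(\sqrt K\,Q(1))$ rounds.*

*Proof.* The first claim is Theorem 1 applied to $\Gamma H(\lambda)$.

For the second, we use the Peaceman–Rachford iteration. Its contraction rate is known [18], and we include the short argument. Let $t=(\gamma\Gamma)^{-1/2}$, and let $\mathrm{prox}(z)$ be the solution $x$ of $x+t\nabla f(x)=z$. This is computed separately on each edge. The map $\mathcal R(z)=2\,\mathrm{prox}(z)-z$ acts coordinatewise, with derivatives $(1-t\Phi_e'')/(1+t\Phi_e'')$. It is therefore Lipschitz with constant
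$$\rho=\frac{\sqrt K-1}{\sqrt K+1}.$$

The orthogonal projection onto $\{Ax=b\}$ is
$$\Pi(v)=v+A^{\mathsf T}(AA^{\mathsf T})^\dagger(b-Av),$$
and $2\Pi-I$ is an isometry. Hence $z\mapsto(2\Pi-I)(\mathcal R(z))$ is a $\rho$-contraction.

Its fixed point is $z^\star=x^\star+t\nabla f(x^\star)$. Indeed, $\mathrm{prox}(z^\star)=x^\star$, and $\mathcal R(z^\star)=x^\star-t\nabla f(x^\star)$ projects to $x^\star$ because $\nabla f(x^\star)\perp\ker A$. Strong convexity gives $\|x^\star-\Pi(0)\|_2\le\|\nabla f(\Pi(0))\|_2/\gamma$, so $\|z^\star\|_2\le N^{O(1)}$. Starting from $z=0$, we thus reach distance $N^{-c}$ from $z^\star$ in $O(\sqrt K\log N)$ iterations, for any fixed $c$.

In each iteration we round $\mathcal R(z)$ to $O(\log N)$ bits and solve one system in the unweighted Laplacian $AA^{\mathsf T}$. By Theorem 1, applied with a fixed power of $N$, this takes $\tilde O(Q(1))$ rounds. The preconditioner is built only once. By contraction, the accumulated error is at most $1/(1-\rho)\le\sqrt K$ times the largest error of a single iteration.

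Since $\mathrm{prox}$ is 1-Lipschitz, rounding $\mathrm{prox}(z)$ gives a flow within $O(N^{-c})$ of $x^\star$. We route its residual supply along the global tree. This restores feasibility exactly and multiplies the error by at most $n^{O(1)}$. A large constant $c$ completes the proof. ∎

## VI. A MATCHING LOWER BOUND

We now show that each term of (1) is needed. Take the quadratic costs $\Phi_e(x)=x^2/(2w_e)$ with $w_e\in[1,K]$, and write $\|x\|_w^2=\sum_ex_e^2/w_e$. We require only that
$$\|\tilde x-x^\star\|_w\le\tfrac12\|x^\star\|_w,\tag{5}$$
and we allow $\tilde x_e$ to be any function of the final states of both endpoints of $e$.

At $\lambda=0$ the Newton direction is $L^\dagger b$, and $x^\star=\mathrm{diag}(w)A^{\mathsf T}L^\dagger b$. A $\frac12$-approximate Newton direction therefore yields (5) with no further communication.

**Theorem 3.** *Let $n,m,D,K$ be positive integers with $n\le m$ and $16\log_2n\le D<n$. There is a network with at most $n$ nodes, at most $m$ edges, diameter at most $D$ and weights in $\{1,K\}$ on which the following holds. Every algorithm that achieves (5) with probability at least $2/3$ for each $b\in\{-1,0,1\}^{\text{nodes}}$ with $b\perp\mathbf 1$ needs*
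$$\Omega\big(D+Q_0(K)/\log^2n\big)$$
*rounds. This is so even if the nodes know the network and its weights and share randomness.*

*Proof.* It suffices to prove the two terms separately.

**The diameter term.** Take a path of $D$ unit edges, with one unit of flow sent from one end to the other in an unknown direction. Suppose the algorithm runs for $T$ rounds with $T+1<3D/8$, and fix its random bits. The outputs on more than $D/4$ edges are then the same for both directions. On these edges the two optimal flows are at distance more than $\sqrt D$, whereas (5) permits an error of only $\sqrt D/2$ for each. So one direction fails for every choice of random bits, and some direction has success probability at most $1/2$. Hence $T=\Omega(D)$.

**The network.** We may now assume that $Q_0(K)/D$ exceeds a large constant. Let $d=\lfloor D/8\rfloor\ge2$. For a small absolute constant $c$, choose a power of two $p\ge16$ such that
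$$k=pd\in\big(cQ_0(K)/2,\ cQ_0(K)\big],\qquad\text{and let}\quad s=\lceil5p/\sqrt K\rceil .$$
The network has three parts.

- There are $2k$ *cables*, grouped in $k$ pairs. A cable has layers $0,\dots,k-1$ of $s$ nodes each. Consecutive layers are joined completely by edges of weight $K$.
- There is one complete binary tree with unit weights and leaves $0,\dots,p-1$.
- For each cable and each $0\le j<p$ there is a *leg* with unit weights. It consists of a node adjacent to all of layer $jd$, and a path of $d-1$ edges from that node to leaf $j$.

The diameter is at most $4d+2\log_2p\le D$. Since $s\le1+80k/(D\sqrt K)$, the numbers of nodes and edges are
$$O(k^2s)=O\Big(k^2+\frac{k^3}{D\sqrt K}\Big),\qquad O(k^2s^2)=O\Big(k^2+\frac{k^4}{D^2K}\Big).$$
For small $c$, these are at most $n$ and $m$, respectively.

**The optimal flow.** For $\tau\in\{\pm1\}^k$, inject $\tau_i$ at each node of layer 0 in the first cable of pair $i$, and $-\tau_i$ at each such node in the second. If the tree is held at potential zero, the currents from the two cables of a pair cancel at every leaf. The resulting potentials therefore solve the system for the whole network.

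Consider one cable with positive injection, of total value $s$. By symmetry, its potential is constant on each layer. The cable is thus a ladder with series conductance $Ks^2\ge25p^2$ between layers and leg resistance $r=d-1+1/s\ge d/2$.

Let $V_0\ge\dots\ge V_{p-1}$ be the potentials of the layers that carry legs. Then $s=\sum_jV_j/r\le pV_0/r$. The current between consecutive layers is at most $s$, so
$$V_0-V_{p-1}\le\frac{pV_0}{r}\cdot\frac{k}{25p^2}\le0.08\,V_0 .$$
The energy of the cable together with its legs is $\mathcal E=sV_0\le pV_0^2/r$. Call leg $j$ *far* if $j\ge p/8$. The far legs carry energy at least
$$\tfrac78(0.92)^2\,pV_0^2/r\ge\tfrac23\mathcal E.$$

**Decoding.** On the far legs of pair $i$, the optimal flow equals $\tau_i\theta_i$ for a fixed vector $\theta_i$ with $\|\theta_i\|_w^2\ge\frac43\mathcal E$. Let $\hat\tau_i$ be the sign of the inner product of $\tilde x$ with $\theta_i$ associated with $\|\cdot\|_w$, with ties set to $+1$. Each wrong sign contributes at least $\frac43\mathcal E$ to $\|\tilde x-x^\star\|_w^2$. Since $\|x^\star\|_w^2=2k\mathcal E$, condition (5) implies that at most $3k/8$ signs are wrong.

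**The moving cut.** Give each cable node the index of its layer as its *position*. Give position $jd$ to leaf $j$ and to the interior nodes of its legs. Give each internal tree node the position of the leftmost leaf below it. Let $W_t$ be the set of nodes with position greater than $t$.

Fix the random bits. The initial states in $W_0$ do not depend on $\tau$. The states in $W_t$ after round $t$ are determined by the states in $W_{t-1}$ after round $t-1$, together with the messages sent from positions at most $t-1$ to positions at least $t+1$. Only tree edges span such a gap, and at most one per level does so. These messages total $O(\log^2n)$ bits per round.

If the algorithm stops after $T<k/8$ rounds, all endpoints of far leg edges lie in $W_T$. So $\hat\tau$ takes at most $2^{O(T\log^2n)}$ values as $\tau$ varies. By Hoeffding's inequality, each value is within Hamming distance $3k/8$ of at most an $e^{-k/32}$ fraction of all $\tau$. Averaging over $\tau$ and the random bits gives
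$$\tfrac23\le2^{O(T\log^2n)}e^{-k/32}.$$
As $k\ge32$, we conclude that $T=\Omega(k/\log^2n)$. ∎

In the cable network $V_0\ge sr/p$, so $\|x^\star\|_w^2=2ksV_0\ge1$. The same bound holds on the path. For $K=1$, the guarantee in part 2 of Theorem 2 with $\epsilon=1/2$ therefore implies (5). Consequently, when $N$ is polynomial in $n$, Theorem 1 and part 1 of Theorem 2 are optimal up to logarithmic factors for every $K$. Part 2 is optimal in the same sense whenever $K$ is at most polylogarithmic.

## VII. CONCLUSIONS

We determined, up to logarithmic factors, the worst-case number of rounds needed to compute a Newton direction for network flow optimization. The answer depends on the numbers of nodes and edges, the diameter and the curvature ratio. For a bounded curvature ratio it is also the complexity of the nonlinear problem, and on networks of small diameter it lies polynomially below $\sqrt n$. The two bounds meet because the cables of Section VI have, up to logarithmic factors, the smallest size that Lemma 5 allows.

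Three questions remain open. For nonquadratic costs and polynomially large $K$, there is a gap between $\tilde O(\sqrt K\,Q(1))$ and $\tilde\Omega(Q(K))$. The logarithmic factors in our solver are large, so a practical version would need a sharper construction. Finally, we do not know whether the bound can be attained deterministically.

## APPENDIX

### Proof of Lemma 1

(1) The matrix $M_\sigma$ is a nonsingular M-matrix, so its inverse is entrywise nonnegative. Applying this inverse to $M_\sigma\mathbf 1\ge\sigma\mathbf 1$ gives $\sum_ap_a\le\mathbf 1$.

(2) Suppose a component of the set does not contain $a$. Then $M_\sigma p_a$ sums to zero over the component. This sum also equals the sum of $w_{uv}(p_a(u)-p_a(v))$ over the edges leaving the component, plus the sum of $(S_u+\sigma)p_a(u)$ over its nodes. That quantity is positive, a contradiction.

(3) Let $\varphi=\xi p_a$. On each edge,
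$$(F(\varphi_u)-F(\varphi_v))^2\le(F(\varphi_u)-F(\varphi_v))(\varphi_u-\varphi_v),$$
and at each node $F(\varphi_u)^2\le F(\varphi_u)\varphi_u$. Hence $\|F(\varphi)\|_\sigma^2\le F(\varphi)^{\mathsf T}M_\sigma\varphi=\sigma\xi F(\varphi(a))\le c\sigma\xi$.

(4) Multiply the following identity by $w_{uv}$ and sum over the edges:
$$(\zeta_uy_u-\zeta_vy_v)^2=y_uy_v(\zeta_u-\zeta_v)^2+(\zeta_u^2y_u-\zeta_v^2y_v)(y_u-y_v).$$

(5) At most $2k$ of the vectors contribute to any edge term or node term of the energy. By Cauchy–Schwarz, $\|\sum_i\alpha_iv_i\|_\sigma^2\le2kc\sum_i\alpha_i^2$. If $V$ has columns $v_i$, this says $\|M_\sigma^{1/2}V\|^2\le2kc$, which is equivalent to $VV^{\mathsf T}\preceq2kcM_\sigma^{-1}$. ∎

### Proof of Lemma 2

Fix a node $u$. The variables $\min\{\varphi_a(u),1\}$ are independent and lie in $[0,1]$. By Lemma 1(1), their sum has mean at most $\mathbb E\xi_a=h+2^{-h}\le\omega/(2e)$. The Chernoff bound shows that the sum exceeds $\omega$ with probability at most $2^{-\omega}=N^{-24}$. A union bound over $u$ proves the first claim.

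By Lemma 1(3), each vector $\chi(\varphi_a)/\sqrt{\sigma\xi_a}$ has squared $\sigma$-norm at most $3/2$. Its support is $\{\varphi_a>1\}$. Lemma 1(5), with $k=n$ and with $k=\omega$, gives the two upper bounds.

For the last claim, put $v_{a,k}=2^{-k}\chi(2^kp_a)$. Since $\chi(p_a)=0$, the outcome $\xi_a=1$ contributes nothing, and
$$\sigma\,\mathbb EX=\sum_a\sum_{k=1}^hv_{a,k}v_{a,k}^{\mathsf T}.$$
By (3), we have $p_a=\sum_{k=1}^hv_{a,k}+r_a$ with $0\le r_a\le\frac32N^{-4}$ entrywise. Cauchy–Schwarz on these $h+1$ terms gives
$$\sigma^2M_\sigma^{-2}=\sum_ap_ap_a^{\mathsf T}\preceq(h+1)\Big(\sigma\,\mathbb EX+\tfrac94n^2N^{-8}I\Big).$$
Divide by $\sigma$, and use $\sigma\ge1/N$, $n\le N$ and $I\preceq2NM_\sigma^{-1}$. ∎

### Proof of Lemma 3

Let $z_{a,t}$ be the sum of $\varphi_{a'}$ over all $a'\ne a$ with $\pi_t(a')=\pi_t(a)$, and let $z_a=\min_tz_{a,t}$. Since $f_{t,\pi_t(a)}=\varphi_a+z_{a,t}$,
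$$\|\tilde\varphi_a-(\varphi_a+z_a)\|_\infty\le\eta N^{-2}.\tag{6}$$

*Entrywise bound.* Fix $a$, $t$ and $u$. The sum of $\min\{\varphi_{a'}(u),1\}$ over the labels $a'$ that collide with $a$ has mean at most $\omega/B\le\eta/2$. With probability at least $1/2$ it is at most $\eta<1$. In that case no term is truncated, so $z_{a,t}(u)\le\eta$. Hence $0\le z_a(u)\le\eta$ for all $a$ and $u$, except with probability $n^22^{-2h}\le N^{-6}$. We assume this event from now on. Together with (6), it gives the first bound.

*Energy of the sketching error.* Fix $a$ and drop it from the notation. Each $z_t$ satisfies $M_\sigma z_t\ge0$. At a node $u$, choose $t$ attaining the minimum. Since the off-diagonal entries of $M_\sigma$ are nonpositive, $(M_\sigma z)_u\ge(M_\sigma z_t)_u\ge0$.

Thus $y=\eta\mathbf 1-z$ satisfies $0\le y\le\eta$ and $(Ly)_u=-(Lz)_u\le(S_u+\sigma)\eta$. Take $\zeta=2\min\{\varphi,1/2\}$. Parts (4) and (3) of Lemma 1 give
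$$\|\zeta y\|_L^2\le\eta^2\|\zeta\|_\sigma^2\le2\eta^2\sigma\xi .$$
As $\zeta=1$ on $\{\varphi\ge1/2\}$, it follows that
$$\sum_{uv:\ \varphi_u,\varphi_v\ge1/2}w_{uv}(z_u-z_v)^2\le2\eta^2\sigma\xi.\tag{7}$$

*Effect of the truncation.* Let $F(s,r)=\int_0^r\chi'(s+r')\,dr'$ for $0\le r\le\eta$, so that
$$\delta:=\chi(\varphi+z)-\chi(\varphi)=F(\varphi,z).$$
The function $F$ vanishes for $s\le1/2$ and is 1-Lipschitz in $r$. It depends on $s$ only through $\min\{s,4\}$, and is $\eta$-Lipschitz in that variable.

Put $\bar\varphi=\min\{\varphi,4\}$. At each node, $|\delta_u|\le\eta\bar\varphi_u$. On an edge with $\varphi_u\le\varphi_v$, comparing both values with $F(\varphi_u,z_v)$ gives
$$|\delta_u-\delta_v|\le\mathbf 1[\varphi_u\ge1/2]\,|z_u-z_v|+\eta|\bar\varphi_u-\bar\varphi_v| .$$
By (7) and Lemma 1(3),
$$\|\delta\|_\sigma^2\le4\eta^2\sigma\xi+2\eta^2\|\bar\varphi\|_\sigma^2\le12\eta^2\sigma\xi .$$
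Finally, (6) gives $\|\psi-\chi(\varphi+z)\|_\sigma^2\le2Nn\eta^2N^{-4}\le\eta^2\sigma\xi$. The second bound follows because $(\sqrt{12}+1)^2<20$. ∎

### Proof of Lemma 4

Fix a level $j\ge1$. Write $\sigma=\sigma_j$, $G=M_j^{-1}$ and $\nu=1/(8h^2)$.

*One level.* Let $X'=X$ if the sample is light, and $X'=0$ otherwise. By Lemma 2,
$$0\preceq X'\preceq3\omega G,\qquad\mathbb EX\preceq\mathbb EX'+3nN^{-23}G\preceq\mathbb EX'+\nu G .$$

We use the matrix Hoeffding inequality [17, Theorem 1.3]. It states that independent symmetric $n\times n$ matrices $E_1,\dots,E_R$, with mean zero and norm at most $c$, satisfy
$$\Pr\Big[\lambda_{\max}\Big(\sum_rE_r\Big)\ge t\Big]\le n\,e^{-t^2/(8Rc^2)}.$$
Apply it to $E_r=G^{-1/2}(\mathbb EX'-X_r')G^{-1/2}$, with $c=3\omega$ and $t=\nu R$. For $C$ large, except with probability $N^{-6}$,
$$\mathbb EX'\preceq\frac1R\sum_rX_r'+\nu G .$$
The event in the lemma is that this holds at all levels, that all samples are light, and that the hashing event of Lemma 3 holds for each sample. It fails with probability at most $J(2R+1)N^{-6}\le N^{-4}$.

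In a good sample, $\psi_a-\chi(\varphi_a)$ is supported in $\{\varphi_a>1/2\}$, so each node lies in at most $2\omega$ of these supports. Lemma 3 and Lemma 1(5) give
$$\sum_a\frac{(\psi_a-\chi(\varphi_a))(\psi_a-\chi(\varphi_a))^{\mathsf T}}{\sigma\xi_a}\preceq80\,\omega\eta^2G\preceq\frac\nu2G .$$
Since $(v+v')(v+v')^{\mathsf T}\preceq2vv^{\mathsf T}+2v'v'^{\mathsf T}$, we obtain $X\preceq2\tilde X+\nu G$ and $\tilde X\preceq2X+\nu G$. Combining these estimates with Lemma 2 and $5N^{-4}\le\nu$ yields
$$Y_j\preceq7\omega M_j^{-1},\qquad\sigma_jM_j^{-2}\preceq(h+1)(2Y_j+4\nu G)\preceq2(h+1)Y_j+\frac1hM_j^{-1}.\tag{8}$$

*Summing the levels.* We have $M_0^{-1}\preceq I/N\preceq2M_0^{-1}$, and $M_i^{-1}\preceq M_j^{-1}$ for $i\le j$. The first part of (8) therefore gives
$$Z_j\preceq(2+7\omega J)M_j^{-1}\preceq22h^2M_j^{-1}.$$
The matrices $M_i$ commute, so
$$M_i^{-1}-M_{i-1}^{-1}=\sigma_iM_i^{-1}M_{i-1}^{-1}\preceq\sigma_iM_i^{-2}.$$
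Summing over $i\le j$ and using the second part of (8), we get
$$M_j^{-1}\preceq2(h+1)Z_j+\frac jhM_j^{-1}.$$
As $j\le h/2$, this gives $M_j^{-1}\preceq4(h+1)Z_j\preceq5hZ_j$. ∎

### Proof of Lemma 5

Let $y=\max\{\varphi-1/2,0\}$. For $u\in\Omega$, let $r(u)$ be the distance from $a$ within $\Omega$, which is finite by Lemma 1(2). For $u\in\Omega\setminus\{a\}$,
$$(Ly)_u\le(L\varphi)_u=-(S_u+\sigma)\varphi_u\le0.\tag{9}$$

*Choice of an annulus.* The function $\bar y(t)=\max\{y_u:u\in\Omega,\ r(u)\ge t\}$ is nonincreasing. It satisfies $\bar y(0)\le2^h$ and $\bar y(3(h+2)q)\ge1/4$. It therefore drops by a factor of at most 2 on one of the $h+2$ consecutive intervals of length $3q$. Call this interval $[\alpha,\alpha+3q]$, and put $\kappa=\bar y(\alpha)>0$.

By Lemma 1(2), the set $\{y\ge\kappa/2\}$ is connected and contains $a$. It lies in $\Omega$ and contains a node with $r\ge\alpha+3q$. Hence, for each integer $0\le t\le\alpha+3q$, there is a node $u_t$ with $r(u_t)=t$ and $y(u_t)\ge\kappa/2$.

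Let $c_0,c_1,\dots$ be a sequence that vanishes for $t\le\alpha$ and for $t\ge\alpha+3q$, and equals 1 on $[\alpha+q,\alpha+2q]$. Its other values are chosen below. Set $\zeta_u=c_{r(u)}$ on $\Omega$ and $\zeta_u=0$ elsewhere. We estimate $\|\zeta y\|_L^2$ in two ways.

*Lower estimate.* Consider the radii
$$t=\alpha+q+(2i-1)D,\qquad1\le i\le\lfloor q/(2D)\rfloor .$$
There are at least $q/(4D)$ of them. A shortest path in $\mathcal G$ from $u_t$ to $a$ has length at most $D<t$, so it leaves $\Omega$. Let $P_t$ be its initial segment, up to the first node outside $\Omega$.

All other nodes of $P_t$ have $r\in(t-D,t+D)$. These intervals are disjoint and lie in $[\alpha+q,\alpha+2q]$. So the paths $P_t$ are edge-disjoint, and along each of them $\zeta y$ falls from at least $\kappa/2$ to 0 within $D$ edges. Since $w_e\ge1$, each path has energy at least $\kappa^2/(4D)$. Therefore
$$\|\zeta y\|_L^2\ge\frac{q\kappa^2}{16D^2}.\tag{10}$$

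*Upper estimate.* Let $n_t$ be the number of nodes of $\Omega$ with $r=t$. Let $m_t$ be the number of edges of $\Omega$ between radii $t$ and $t+1$. By (9) and $\zeta_a=0$, the second sum in Lemma 1(4) is nonpositive. The first sum involves only edges of $\Omega$ whose endpoints both have $r\ge\alpha$. This gives the Caccioppoli-type inequality
$$\|\zeta y\|_L^2\le K\kappa^2\sum_tm_t(c_{t+1}-c_t)^2.\tag{11}$$

Consider the $q$ gaps $(t,t+1)$ in either outer third of the interval. At least half of them have $m_t\le2m_\Omega/q$. Also, at least half of them have $n_t+n_{t+1}\le4n_\Omega/q$, and for those $m_t\le n_tn_{t+1}\le4n_\Omega^2/q^2$ because $\mathcal G$ is simple. Using whichever bound is smaller, at least $q/2$ gaps satisfy
$$m_t\le\beta:=\min\Big\{\frac{2m_\Omega}q,\ \frac{4n_\Omega^2}{q^2}\Big\}.$$
In each outer third, let $c_t$ change in equal steps across these gaps and stay constant across the others. Each third then contributes at most $2\beta/q$ to the sum in (11).

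Comparing with (10) gives $\beta\ge q^2/(64D^2K)$, which is the second and third claims. The first holds because $\Omega$ contains a path of more than $q$ nodes. ∎

### Proof of Lemma 6

Let $\Omega_a=\{\varphi_a>1/2\}$. In a good sample, $\|\tilde\varphi_a-\varphi_a\|_\infty\le2\eta\le1/10$. Hence
$$\operatorname{supp}\psi_a\subseteq\{\varphi_a\ge3/4\}\subseteq\Omega_a\subseteq U_a\subseteq\{\varphi_a>1/4\}.$$
If $a$ is deep, then $\Omega_a$ is nonempty and contains $a$. Some node with $\varphi_a\ge3/4$ is at distance more than $\ell$ from $a$ within $U_a$, and therefore also within $\Omega_a$. So Lemma 5 applies to $\Omega_a$.

Each node, and thus each edge, lies in at most $2\omega$ of the subgraphs $\Omega_a$. The number of deep labels is therefore at most
$$2\omega\min\Big\{\frac nq,\ \frac{16nD\sqrt K}{q^2},\ \frac{128mD^2K}{q^3}\Big\}\le256\,\omega q,$$
where the inequality uses $q\ge Q_0(K)$.

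Each node lies in at most $4\omega$ of the sets $U_a$ and knows which ones. All trees $T_a$ can thus be grown or traversed together, one depth at a time, with $O(\omega)$ values per edge at each depth. This takes $\tilde O(\omega\ell)$ rounds. The global tree carries at most $256\,\omega q$ keys, which takes $\tilde O(D+\omega q)$ rounds. Both quantities are $\tilde O(Q(K))$. ∎
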